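# An Exact Penalty Threshold for Model Selection by Penalized Likelihood

Claude

*Autonomous unpublished manuscript*

***Abstract*—A density is estimated by maximizing a penalized likelihood over a list of models. Yang and Barron bounded the squared Hellinger risk by 2657 times an index of resolvability, for models with small sup-norm nets and for large penalties. We determine which penalties give a bound of this kind. For arbitrary models of finite Hellinger metric dimension, it is enough that the penalty exceed a critical value of the likelihood ratio statistic, by arbitrarily small fractions of that value and of the dimension. A converse holds for every model. No sup-norm, bracketing, or description length condition is needed. Under the hypotheses of Yang and Barron, the constant 2657 becomes 2.5. For histograms we find the exact boundary of the valid penalties, and show that AIC needs no condition on the density or on the cell sizes.**

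***Index Terms*—AIC, density estimation, likelihood ratio, metric dimension, minimal penalty, resolvability.**

## I. Introduction

Let $X_1,\dots,X_n$ be independent observations from an unknown density $f$ on a $\sigma$-finite measure space $(S,\mu)$. We are given a countable list of models $\mathcal F_k$, $k\in\Gamma$, each a nonempty set of densities, with complexities $C_k$ satisfying $\sum_k e^{-C_k}\le1$. The pair $(\hat k,\hat f)$ minimizes

$$-\sum_{i=1}^n\log g(X_i)+\mathrm{pen}_k\tag{1}$$

over $k\in\Gamma$ and $g\in\mathcal F_k$. The loss is $d^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu$. With $D$ denoting relative entropy, the index of resolvability is

$$R_n(f)=\inf_k\Big\{\inf_{g\in\mathcal F_k}D(f\|g)+\frac{\mathrm{pen}_k}{n}\Big\}.$$

We ask how small the penalty can be if the risk is to remain within a constant factor of $R_n(f)$.

Barron and Cover [5] introduced such bounds for countable classes penalized by codelengths, and Zhang [23] sharpened them. Yang and Barron [22, Theorem 1] treated continuous models without a $\log n$ factor in the penalty. They assume that Hellinger balls of radius $r$ in $\mathcal F_k$ have $\delta$-nets of size $(A_kr/3\delta)^{m_k}$ in the sup-norm of the log densities. Their conclusion is

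$$Ed^2(f,\hat f)\le2657\,R_n(f)\quad\text{if}\quad \mathrm{pen}_k\ge(4.75\log A_k+27.93)m_k+9.49\,C_k.\tag{2}$$

Barron, Birgé, and Massart [4] and Massart [19, Theorem 7.11] use bracketing entropy, with large or unspecified constants in the penalty. In that setting, Cohen and Le Pennec [15] obtain a leading constant near one for a Jensen–Kullback–Leibler loss. Kaji [18] weakens the conditions on the approximating density for sieve estimators, again under bracketing. Brinda and Klusowski [11] remove the logarithm for discretized models.

General conditions on a penalty are given in [6] and [14]. Grünwald and Mehta [16] use the Shtarkov integral of a family tilted by the true distribution. In these three works, the divergence from the truth is part of the quantity that must be bounded.

Estimators built from tests [9], [7] need only the Hellinger metric dimension, but that dimension alone does not control maximum likelihood. Sharp thresholds for the penalty are known in particular settings, notably Gaussian linear models [10] and histograms with lower bounds on the density and the cell sizes [12], [19, Sec. 7.3]. See [3] for a survey.

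Our threshold applies to general models. For a density $u$ and a set $B$ of densities, put

$$\ell_u(g)=\sum_{i=1}^n\log\frac{g(X_i)}{u(X_i)},\qquad Z_u(B)=\sup_{g\in B}\ell_u(g),$$

and, for $\nu>0$,

$$w(B;\nu)=\nu\log\sup_uE_u\exp\{Z_u(B)/\nu\}.\tag{3}$$

The supremum is over all densities $u$, and under $E_u$ the sample is drawn from $u$. By Markov's inequality, $w(B;\nu)+\nu C$ is a critical value, at level $e^{-C}$, for the likelihood ratio test of any simple hypothesis against $B$. Thus (3) measures only overfitting. No distance appears in it.

We show that the resolvability bound holds as soon as

$$\mathrm{pen}_k\ge(1+\varepsilon)\{w(\mathcal F_k;\nu)+\nu C_k\}+\varepsilon\Delta_k,$$

where $\Delta_k$ is the Hellinger metric dimension. We also show that the term in braces cannot be essentially lowered for any model.

The main step is to apply (3) at a density $u$ lying between $f$ and the model. If a distant part of the model fitted samples from $f$ well, it would overfit samples from $u$. The Hellinger distance then enters through the uniform convexity of an $L_q$ norm.

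Section II contains the risk bound and its converse. Section III treats the setting of [22], histograms, and two further examples. The main lemmas are proved in Section IV, and elementary facts are collected in the Appendix.

## II. Main Results

Densities are finite functions defined everywhere, and $g^n(x)=\prod_i g(x_i)$. Integrals of nonmeasurable suprema are outer integrals, which are attained by measurable majorants. We assume that (1) has a measurable minimizer.

The quantity $w(B;\nu)$ is nonnegative (take $u\in B$), nondecreasing in $B$, and nonincreasing in $\nu$. In particular,

$$w(B;\nu)\le\log\mathrm{Sh}(B)\quad(\nu\ge1),\qquad\text{where }\ \mathrm{Sh}(B)=\int\sup_{g\in B}g^n\,d\mu^n\tag{4}$$

is the Shtarkov integral [21]. Write $w_k(\nu)=w(\mathcal F_k;\nu)$.

The following is Birgé's notion of metric dimension [9], required only above a minimal scale.

*Assumption 1:* For each $k$ there is $\Delta_k\ge1/2$ with the following property. For every $\delta\ge\sqrt{\Delta_k/n}$ there is a set $N$ of densities such that each $g\in\mathcal F_k$ is within Hellinger distance $\delta$ of a member of $N$, and

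$$\operatorname{card}\{p\in N:d(u,p)\le x\delta\}\le e^{\Delta_kx^2}\quad\text{for all densities }u\text{ and all }x\ge2.$$

**Theorem 1:** Suppose Assumption 1 holds. Let $\nu\ge1$ and $\bar\nu=\max(\nu,2)$. The following hold for every density $f$.

a) If $0<\varepsilon\le1$ and $\mathrm{pen}_k\ge(1+\varepsilon)\{w_k(\nu)+\nu C_k\}+\varepsilon\Delta_k$ for all $k$, then

$$Ed^2(f,\hat f)\le\frac{512\,\bar\nu^2}{\varepsilon}\,R_n(f).$$

b) If $0<t<1$ and

$$\mathrm{pen}_k\ge\frac{w_k(\nu)+\bar\nu C_k}{1-t}+\frac{8\bar\nu^2\Delta_k}{(1-t)^3}$$

for all $k$, then $Ed^2(f,\hat f)\le t^{-3}R_n(f)$.

*Remarks:*

1) Part a) makes the penalty nearly minimal, at the price of a large leading constant. Part b) makes the leading constant nearly one. The list may depend on $n$, and the densities need not share a support.

2) A leading constant below one is impossible. Take a single model $\{g\}$, and let $f$ be $g$ conditioned on a set of probability $1-q$. Then $d^2(f,g)/D(f\|g)\to1$ as $q\to0$, while the penalty term vanishes as $n\to\infty$.

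3) Inequality (6) below also gives a deviation bound, because $P\{\log W>x\}\le e^{-x}$.

*Proof of Theorem 1:* Fix $f$. Say that a model has property $P(\gamma,b,\beta)$ if there is a random variable $W\ge0$ with $E_fW\le1$ such that, almost surely,

$$\ell_f(g)+\gamma nd^2(f,g)\le b+\beta\log W\quad\text{for all }g\text{ in the model}.\tag{5}$$

By Jensen's inequality, $\beta>0$ may be increased. By Hölder's inequality, the triples $(\gamma,b,\beta)$ for which the property holds form a convex set.

We first recall the usual passage from (5) to a risk bound, as in [6] and [23]. Suppose that $\gamma>0$, that each $\mathcal F_k$ has $P(\gamma,b_k,\beta)$ with variable $W_k$, and that $\mathrm{pen}_k\ge b_k+\beta C_k$. Put $W=\sum_ke^{-C_k}W_k$. For any $k$ and any $g\in\mathcal F_k$ with $D(f\|g)<\infty$,

$$\gamma nd^2(f,\hat f)\le\mathrm{pen}_{\hat k}-\ell_f(\hat f)+\beta\log W\le\mathrm{pen}_k-\ell_f(g)+\beta\log W.\tag{6}$$

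Since $\log W\le W-1$, taking expectations gives

$$Ed^2(f,\hat f)\le R_n(f)/\gamma.\tag{7}$$

Now fix a model with $w=w_k(\nu)<\infty$, and write $\Delta=\Delta_k$. By (3), it has $P(0,w,\nu)$. We claim that it also has

$$P\Big(t^3,\ \frac{w}{1-t}+\frac{8\bar\nu^2\Delta}{(1-t)^3},\ \frac{\bar\nu}{1-t}\Big).\tag{8}$$

Set $\tau=t(1-t)^2/\bar\nu$ and $\delta^2=2\Delta/(\tau n)$. Note that

$$t^3n\delta^2\le\bar\nu^2\Delta/(1-t)^2.$$

If $\delta^2>1/2$, then $d^2(f,g)\le2<4\delta^2$, and (8) follows from $P(0,w,\nu)$.

Suppose $\delta^2\le1/2$, and take the net $N$ of Assumption 1. Then

$$\begin{aligned}\sum_{p\in N}e^{-\tau nd^2(f,p)}&=\int_0^\infty e^{-s}\operatorname{card}\{p:\tau nd^2(f,p)\le s\}\,ds\\&\le e^{4\Delta}+\int_{8\Delta}^\infty e^{-s/2}ds\le e^{5\Delta}.\end{aligned}$$

Apply Lemma 0 of Section IV to each $p\in N$, with $\bar\nu$ in place of $\nu$. If $d(g,p)\le\delta$, the affinity in that lemma is at least $1-\delta^2\ge e^{-2\delta^2}$, by Lemma 4a). We obtain variables $W_p$ with $E_fW_p\le1$ such that, for all these $g$,

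$$(1-t)\ell_f(g)+t(1-t)nd^2(f,p)\le w+2\bar\nu tn\delta^2+\bar\nu\log W_p.$$

The variable $W=e^{-5\Delta}\sum_pe^{-\tau nd^2(f,p)}W_p$ has mean at most one. Since $t(1-t)-\bar\nu\tau=t^2(1-t)$,

$$(1-t)\ell_f(g)+t^2(1-t)nd^2(f,p)\le w+2\bar\nu tn\delta^2+5\bar\nu\Delta+\bar\nu\log W.$$

The triangle inequality gives $d^2(f,g)\le d^2(f,p)/t+\delta^2/(1-t)$. Hence, for every $g$ in the model,

$$(1-t)\{\ell_f(g)+t^3nd^2(f,g)\}\le w+2\bar\nu tn\delta^2+t^3n\delta^2+5\bar\nu\Delta+\bar\nu\log W.$$

The three middle terms on the right are at most $4$, $1$, and $5/2$ times $\bar\nu^2\Delta/(1-t)^2$, respectively. This proves (8), and part b) follows from (7).

For part a), take $t=1/2$ and $\kappa=\varepsilon/(64\bar\nu^2)$. Combine (8), with weight $\kappa$, and $P(0,w,\nu)$, with weight $1-\kappa$. Because $2\bar\nu\le4\nu$, this gives

$$P\big(\kappa/8,\ (1+\kappa)w+\varepsilon\Delta,\ (1+3\kappa)\nu\big).$$

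As $3\kappa\le\varepsilon$, another use of (7) finishes the proof. ∎

We turn to the converse. A *copy* of a model $\mathcal F$ is a model $\{g(x)v(x'):g\in\mathcal F\}$ on a product space, where $v$ is a fixed density. Copying preserves the Hellinger distances and likelihood ratios between members. It also preserves Assumption 1 and the sup-norm and bracketing conditions of Section I. In the next theorem, the variables $Z_u(\mathcal F)$ are assumed measurable.

**Theorem 2:** Let $\mathcal F$ be any model. Let $0<\nu<\nu'$, $b\ge0$, and $s>0$ satisfy

$$b+s+\nu\log2+\nu'\log\frac{\nu'}{\nu'-\nu}<w(\mathcal F;\nu').\tag{9}$$

Then there are a density $f$ and a finite list, consisting of $\{f\}$ and copies of $\mathcal F$, with $\sum_ke^{-C_k}=1$ and the following property. If $\{f\}$ has penalty $\nu C_0$ and the copies have penalties $b+\nu C_k$, then

$$R_n(f)\le\frac{\nu\log2}{n}\qquad\text{and}\qquad Ed^2(f,\hat f)\ge0.49\min\Big(\frac sn,1\Big).$$

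*Remarks:*

1) Consider penalties of the form $b+\nu C_k$. For $\nu\ge1+\varepsilon$, Theorem 1 shows that $b\ge(1+\varepsilon)w(\mathcal F;\nu/(1+\varepsilon))+\varepsilon\Delta$ suffices. By Theorem 2, a bound with a fixed leading constant requires $b\ge w(\mathcal F;(1+\varepsilon)\nu)-O(1)$ for large $n$. This is the sense in which the threshold is exact. It concerns rules that must work for all lists of copies. A particular list of overlapping models may tolerate less.

2) No $\nu<1$ is valid. Suppose some $g\in\mathcal F$ gives a set $A$ probability strictly between zero and one. Reweighting $g$ so that $u(A)\to0$ shows that $w(\mathcal F;\nu')=\infty$ for $\nu'<1$.

*Proof of Theorem 2:* Choose $u$ such that $\nu'\log E_ue^{Z/\nu'}$ exceeds the left side of (9), where $Z=Z_u(\mathcal F)$. Put $Y=e^{(Z-b-s)/\nu}$.

Suppose $P_u\{Y>J\}\le1/J$ for every integer $J\ge1$. Then $P_u\{Y>y\}\le\min(1,2/y)$ for all $y>0$, and so

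$$E_uY^{\nu/\nu'}\le2^{\nu/\nu'}\nu'/(\nu'-\nu).$$

This contradicts the choice of $u$. Hence, for some $J$,

$$P_u\{Z>b+s+\nu\log J\}>1/J.$$

On $S^J\times\{0,1\}$, let $f(x,y)=1_{\{y=0\}}\prod_lu(x_l)$. Let the $j$th copy consist of the densities

$$g(x_j)\,v(y)\prod_{l\ne j}u(x_l),\qquad g\in\mathcal F,$$

where $v(0)=e^{-s/n}=1-v(1)$. Give $\{f\}$ complexity $\log2$ and each copy complexity $\log2J$. The bound on $R_n(f)$ is immediate.

Under $f$, the maximal log-likelihood ratios of the copies are independent, each distributed as $Z-s$. With probability at least $1-(1-1/J)^J\ge1-e^{-1}$, one of them exceeds $b+\nu\log J$, and then a copy is selected. The last coordinate shows that every member of a copy has squared distance at least $2(1-e^{-s/(2n)})$ from $f$. Finally,

$$2(1-e^{-1})(1-e^{-x/2})\ge0.49\min(x,1)\qquad(x\ge0).$$

This proves the theorem. ∎

## III. Applications

### A. Models with Sup-Norm Nets

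We first return to the hypothesis of [22]. Call $g$ and $p$ *$\delta$-close* if $e^{-\delta}p\le g\le e^\delta p$ everywhere.

*Assumption 2:* There are $A_k>0$ and $m_k\ge1$ with the following property. For $g_0\in\mathcal F_k$, $r>0$, and $0<\delta\le0.0056r$, there is a set of at most $(A_kr/3\delta)^{m_k}$ densities such that every $g\in\mathcal F_k$ with $d(g_0,g)\le r$ is $\delta$-close to one of them.

Since the set is nonempty, $A_k\ge0.0168$. The next lemma adapts the chaining bounds for Shtarkov integrals in [20] and [13].

*Lemma 1:* Let $B$ be a subset of a ball of radius $r$ as in Assumption 2, and let $0<\delta\le0.0056r$. Then $B$ is a finite union of sets $B_p$, indexed by densities $p$, such that every member of $B_p$ is $3\delta$-close to $p$ and

$$\sum_p\mathrm{Sh}(B_p)\le\Big(\frac{4A_kr}{3\delta}\Big)^{m_k}e^{5n\delta^2}.$$

**Theorem 3:** Suppose Assumption 2 holds. Let $1<\nu\le4$ and

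$$\lambda_k=\nu\log(300A_k)+\frac3{\nu-1}.$$

Then $w_k(\nu)\le\lambda_km_k$. If $\mathrm{pen}_k\ge\lambda_km_k+\nu C_k$ for all $k$, then

$$Ed^2(f,\hat f)\le\frac{7.5}{\nu-1}\,R_n(f).$$

In particular, (2) holds with $2.5$ in place of $2657$.

*Remarks:*

1) The coefficients $4.75$ and $9.49$ in (2) can therefore be replaced by any number above one, with a suitable additive constant in $\lambda_k$. Neither can be below one. For $C_k$, see the second remark after Theorem 2. For $\log A_k$, let $u$ be uniform on $\{0,1\}^J$ with $J=2^n$. The densities $2u1_{\{x_j=1\}}$, $j\le J$, satisfy Assumption 2 with $m=1$ and $A=J$. Here $Z_u=\log A$ with probability at least $1-e^{-1}$, so $w(\mathcal F;\nu')\ge\log A-\nu'$ and Theorem 2 applies.

2) Assumption 2 implies Assumption 1 with $\Delta_k=m_k\log(300A_k)$. Take a maximal $\delta$-separated subset of $\mathcal F_k$. Its points within $x\delta$ of $u$ lie in a ball of radius $2x\delta$ about any one of them. By Lemma 4b), no two are $0.0224\delta$-close to the same density. Hence there are at most $(30A_kx)^{m_k}\le e^{\Delta_kx^2}$ of them. Both parts of Theorem 1 thus apply to all models covered by (2).

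*Proof of Theorem 3:* Fix $f$ and a model, and drop the index $k$. Put $\kappa=(\nu-1)/3$ and $\tau=\kappa/100$. For $j\ge0$, consider the shell

$$\{g:2jm\le\tau nd^2(f,g)<2(j+1)m\}.$$

If nonempty, it lies in a ball of radius $r_j=2\sqrt{2(j+1)m/(\tau n)}$ about any of its members. Apply Lemma 1 to every shell with $\delta=0.0056r_0$, so that $n\delta^2\le0.0251m/\kappa$. Call the resulting nonempty cells $B_{jp}$. Since $\sum_j\sqrt{j+1}\,e^{-2j}\le1.25$ and $m\ge1$,

$$\sum_{j,p}e^{-2jm}\mathrm{Sh}(B_{jp})\le e^H,\qquad H=m\log(300A)+5n\delta^2.\tag{10}$$

On $B_{jp}$ we have $e^{\ell_f(g)}\le\mathrm{Sh}(B_{jp})W'_{jp}$ for a variable $W'_{jp}$ of mean at most one. Sum these variables with the weights $e^{-H-2jm}\mathrm{Sh}(B_{jp})$. By (10), the model has $P(-\tau,H,1)$.

Next apply Lemma 0 to $B_{jp}$, with $\alpha=t=1/2$. By (4), Lemma 4b), and $\mathrm{Sh}(B_{jp})\ge1$, we get, for $g\in B_{jp}$,

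$$\exp\Big\{\frac{\ell_f(g)}4+\frac{nd^2(f,p)}8-\frac{9n\delta^2}{16}\Big\}\le\mathrm{Sh}(B_{jp})W_{jp}.$$

Also,

$$d^2(f,p)\ge0.9d^2(f,g)-9d^2(g,p)\ge0.9d^2(f,g)-81\delta^2/4.$$

Summing with the same weights gives $P(0.45-4\tau,\ 4H+13n\delta^2,\ 4)$.

Combine the two properties with weights $1-\kappa$ and $\kappa$. The result has $\gamma\ge0.4\kappa$, $\beta=\nu$, and

$$b\le\nu m\log(300A)+33n\delta^2\le\lambda m.$$

Since $f$ was arbitrary, $w_k(\nu)\le\lambda_km_k$. The risk bound follows from (7).

For $\nu=4$, the bound $A_k\ge0.0168$ gives

$$\lambda_k\le4\log A_k+23.82\le4.75\log A_k+27.93.$$

This proves the last assertion. ∎

### B. Histograms and AIC

Let $\mathcal F_k$ consist of all densities that are constant on the cells of a partition of $S$ into $m_k$ sets of finite positive measure. The square roots of these densities lie in a Euclidean space of dimension $m_k$. The packing bound $(2x+1)^{m_k}$ gives Assumption 1 with $\Delta_k=m_k/2$.

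Let $N_a$ be Poisson with mean $a$, and put $\phi_a(j)=j\log(j/a)-j+a$. Define

$$\lambda^*(\nu)=\nu\sup_{a>0}\log E\exp\{\phi_a(N_a)/\nu\},\qquad\nu>1.$$

By Lemma 5, this function is continuous and decreases to a limit strictly below one. Numerically the limit is about $0.580$, but this value is not used in the proofs.

*Lemma 2:* Let $\mathcal F$ be a histogram model with $m$ cells.

a) For $1<\nu_0<\nu$ there is a constant $c$, depending only on $\nu_0$ and $\nu$, such that for all $n$

$$w(\mathcal F;\nu)\le(\nu/\nu_0)\lambda^*(\nu_0)m+c.$$

b) If $u\in\mathcal F$ gives equal probability to the cells and $\nu>1$, then

$$\sup_n\ \nu\log E_ue^{Z_u(\mathcal F)/\nu}\ge(m-1)\lambda^*(\nu).$$

**Corollary 1:** Let $\lambda>0$, $\nu>1$, and $\mathrm{pen}_k=\lambda m_k+\nu C_k$. If $\lambda>\lambda^*(\nu)$, there is $K=K(\lambda,\nu)$ such that

$$Ed^2(f,\hat f)\le KR_n(f)$$

for every sample space, every list of histogram models, every $f$, and every $n$. If $\lambda<\lambda^*(\nu)$, there is no such $K$.

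*Proof of Corollary 1:* Let $\lambda>\lambda^*(\nu)$. Choose $1<\nu_0<\nu_1<\nu$ and $0<\varepsilon\le1$ with

$$(1+\varepsilon)\nu_1\le\nu,\qquad(1+\varepsilon)(\nu_1/\nu_0)\lambda^*(\nu_0)+\varepsilon/2\le\lambda.$$

By Lemma 2a), Theorem 1a) applies at $\nu_1$ once a constant is added to all penalties. The addition leaves the estimator unchanged. It increases $R_n(f)\ge\lambda/n$ by at most a constant factor.

Now let $\lambda<\lambda^*(\nu)$, and choose $\nu'>\nu$ with $\lambda<\lambda^*(\nu')$. Take $m$ equal cells in $[0,1]$ and let $u$ be uniform. By Lemma 2b), choose $n$ with

$$\nu'\log E_ue^{Z_u/\nu'}\ge(m-1)\lambda^*(\nu')-1.$$

Since $Z_u\le n\log m$, this $n$ tends to infinity with $m$. For large $m$, the construction in Theorem 2 works with this $u$, with $b=\lambda(m-2)$, and with $s=(\lambda^*(\nu')-\lambda)m/2$.

Use $v$ as the reference measure on the last coordinate. Then each copy is a histogram model with $m$ cells. Replace $\{f\}$ by the two-cell model based on $y$, whose maximum likelihood estimate is $f$ almost surely. The differences between penalties are those of Theorem 2. Hence the risk is at least $0.49\min(s/n,1)$, whereas $R_n(f)\le(2\lambda+\nu\log2)/n$. The ratio is unbounded as $m\to\infty$. ∎

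**Corollary 2:** There are universal constants $c_0,K>0$ with the following property. If $\sum_ke^{-c_0m_k}\le\Sigma$ with $\Sigma\ge1$, the histogram selected by AIC [1], that is, with $\mathrm{pen}_k=m_k-1$, satisfies

$$Ed^2(f,\hat f)\le K\inf_k\Big\{\inf_{g\in\mathcal F_k}D(f\|g)+\frac{m_k+\log\Sigma}{n}\Big\}$$

for all $f$ and $n$.

*Proof of Corollary 2:* Fix $\nu$ and $\lambda$ with $\lambda^*(\nu)<\lambda<1$. Put $c_0=(1-\lambda)/\nu$ and $C_k=c_0m_k+\log\Sigma$. The penalty $\lambda m_k+\nu C_k$ differs from that of AIC by a constant, and Corollary 1 applies. ∎

Corollary 2 covers every list with polynomially many partitions of each size, including partitions with more cells than observations. Castellan's threshold $1/2$ [12] concerns cells that are well populated. Agrawal's moment bound for the multinomial [2] would give $w_k(\nu)\le(m_k-1)\nu\log(\nu/(\nu-1))$, which just fails to reach AIC.

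### C. A Penalty of Smaller Order Than Any Description Length

A constant penalty for $\mathcal F$ makes the minimized criterion a codelength only if it is at least $\log\mathrm{Sh}(\mathcal F)$ [21]. The penalty of Theorem 1 can be of smaller order, even when the Shtarkov integral is restricted to a small Hellinger ball.

*Example 1:* A rarely observed Gaussian vector.

Let $1\le m\le n$, and let $\varphi$ be the standard normal density on $\mathbb R^m$. With probability $1-m/n$ the observation is a fixed symbol $*$. Otherwise it has density $\varphi(\cdot-\theta)$, with $\theta\in[0,1]^m$. Call this model $\mathcal F$.

Its Hellinger diameter is at most $\sqrt{2m/n}$, so Assumption 1 holds with $\Delta=2m$ and a one-point net. Assumption 2 fails, because distinct members have unbounded log ratios.

*Lemma 3:* For this model,

$$w(\mathcal F;2)\le m\log(2e),\qquad\log\mathrm{Sh}(\mathcal F)\ge\frac m2\log\frac m{2\pi}-\log2.$$

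By Theorem 1a) with $\varepsilon=1/20$, the model may enter a list with penalty $2m+3C_k$. A penalty proportional to the log Shtarkov integral is at least of order $m\log m$. Localizing to a ball of radius $\sqrt{2m/n}$ does not help, since that ball contains the whole model.

### D. The Dimension Term Cannot Be Omitted

*Example 2:* Let $J=2^n$, and let $S$ be the disjoint union of the cube $\{0,1\}^J$ and $\{1,\dots,J\}$, with counting measure. Let $f$ be uniform on the cube. Define $g_j=f1_{\{x_j=1\}}$ on the cube, $g_j(j)=1/2$, and $g_j=0$ elsewhere. Put $\mathcal F=\{g_1,\dots,g_J\}$. We claim that

$$w(\mathcal F;2)\le2\log(5n^2).$$

Fix $u$, and consider $\sum_x\{u^n(x)\max_jg_j^n(x)\}^{1/2}$. Samples lying entirely in the cube contribute at most one, since $g_j\le f$ there. The other samples contribute $\sum_j\{(a_j+b_j)^n-a_j^n\}$, where

$$a_j=\sum_{\text{cube}}\sqrt{ug_j}\le2^{-1/2},\qquad b_j=\sqrt{u(j)/2},\qquad a_j+b_j\le1.$$

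At most $n^2$ indices have $u(j)>n^{-2}$, and each contributes at most one. Any other index contributes at most

$$nb_j(a_j+b_j)^{n-1}\le en2^{-n/2}\sqrt{u(j)},$$

and these terms sum to at most $en$. As $1+n^2+en\le5n^2$, the claim follows.

Now use the list consisting of $\mathcal F$ and $\{f\}$. Take penalties of order $\log n$ that satisfy Theorem 1a) without the term $\varepsilon\Delta_k$, and let $\{f\}$ have the larger penalty. With probability at least $1-e^{-1}$, some $g_j$ has the same likelihood as $f$, and $\mathcal F$ is selected. Since $d^2(f,g_j)=1$, the risk is at least $1-e^{-1}$, although $R_n(f)=O(\log n/n)$.

## IV. Proofs of the Main Lemmas

The following lemma turns a bound on overfitting into a bound involving distance. Write $\rho_\alpha(g,p)=\int g^\alpha p^{1-\alpha}d\mu$.

*Lemma 0:* Let $\nu\ge2$, $\alpha=1/\nu$, $0<t<1$, and $w(B;\nu)\le w<\infty$. For any densities $f$ and $p$ there is $W\ge0$ with $E_fW\le1$ such that, almost surely, for all $g\in B$,

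$$\exp\big\{\alpha[(1-t)\ell_f(g)+t(1-t)nd^2(f,p)-w]\big\}\,\rho_\alpha(g,p)^{tn}\le W.$$

*Proof of Lemma 0:* Put

$$h=(1-t)f^{1-\alpha}+tp^{1-\alpha},\qquad c=\int h^{1/(1-\alpha)}d\mu,\qquad u=h^{1/(1-\alpha)}/c.$$

Apply (3) at this density $u$. There is a measurable $M$ with $M\ge g^n$ everywhere for all $g\in B$, and

$$\int(u^n)^{1-\alpha}M^\alpha d\mu^n\le e^{\alpha w}.$$

Here $0\cdot\infty=0$. Since $h=(cu)^{1-\alpha}$, Lemma 4c) gives

$$\int M(x)^\alpha\prod_ih(x_i)\,d\mu^n(x)\le e^{\alpha w}c^{(1-\alpha)n}\le e^{\alpha w-\alpha t(1-t)nd^2(f,p)}.\tag{11}$$

For $I\subset\{1,\dots,n\}$, let $(x_I,y)$ be the sample with entries $x_i$ on $I$ and $y_i$ off $I$. Where $f^n(x)>0$, define

$$V(x)=\sum_I(1-t)^{|I|}t^{n-|I|}\prod_{i\in I}f(x_i)^{-\alpha}\int M(x_I,y)^\alpha\prod_{i\notin I}p(y_i)^{1-\alpha}\,d\mu(y_i).$$

Expanding the product in (11) and using Tonelli's theorem shows that its left side equals $E_fV$.

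On the other hand, for each $g\in B$ we may replace $M$ by $g^n$, and the sum then factorizes:

$$V(X)\ge\prod_{i=1}^n\Big\{(1-t)\Big(\frac{g(X_i)}{f(X_i)}\Big)^\alpha+t\rho_\alpha(g,p)\Big\}\ge e^{\alpha(1-t)\ell_f(g)}\rho_\alpha(g,p)^{tn}.$$

The last step is the weighted inequality of arithmetic and geometric means. Let $W$ be $V(X)$ divided by the right side of (11). ∎

*Proof of Lemma 1:* Write $A=A_k$, $m=m_k$, and $\delta_j=2^{-j}\delta$. Choose $J\ge1$ with $\delta_J\le\delta^2/2$. For $0\le j\le J$, take a $\delta_j$-net $N_j$ from Assumption 2, and discard the points that are not $\delta_j$-close to any member of $B$.

For $j\ge1$, give each $q\in N_j$ a parent $q'\in N_{j-1}$ to which it is $3\delta_j$-close. Assign each $g\in B$ to a $\delta_J$-close point of $N_J$. For $p\in N_0$, let $B_p$ consist of the densities assigned to descendants of $p$. They are $3\delta$-close to $p$.

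Fix $p$ with $B_p$ nonempty, and let $n_j(p)$ count its descendants in $N_j$. For such a descendant $q$, put

$$U_q=\sum_{i=1}^n\Big\{\log\frac q{q'}(X_i)-E_p\log\frac q{q'}\Big\}.$$

Hoeffding's lemma gives $E_pe^{2^jU_q}\le e^{9n\delta^2/2}$. Along a path from $p$ to a leaf $q$, the subtracted means add up to $-nD(p\|q)\le0$. In the next display, each maximum is over the descendants of $p$ in $N_j$. By Hölder's inequality with exponents $2^j$,

$$\mathrm{Sh}(B_p)\le e^{n\delta_J}E_p\exp\Big\{\sum_{j=1}^J\max_qU_q\Big\}\le e^{5n\delta^2}\prod_{j=1}^Jn_j(p)^{2^{-j}}.$$

A second use of Hölder's inequality gives

$$\sum_p\prod_{j=1}^Jn_j(p)^{2^{-j}}\le|N_0|^{2^{-J}}\prod_{j=1}^J|N_j|^{2^{-j}}\le\Big(\frac{Ar}{3\delta}\Big)^m2^{m\sum_jj2^{-j}}.$$

Since $\sum_jj2^{-j}\le2$, the lemma follows. ∎

*Proof of Lemma 2:* Let $u$ have cell probabilities $\pi$, and let $\bar u\in\mathcal F$ have the same cell probabilities. Let $\hat\pi_l$ be the cell frequencies of $l$ observations, and put $T_l=lD(\hat\pi_l\|\pi)$ and $T_0=0$. Then

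$$Z_u(\mathcal F)=T_n+\ell_u(\bar u).$$

Given the cell labels, $e^{\ell_u(\bar u)}$ has mean at most one. Jensen's inequality gives $E_ue^{Z_u/\nu}\le Ee^{T_n/\nu}$, with equality when $u\in\mathcal F$.

If the sample size is $N_a$, the cell counts are independent Poisson variables with means $a\pi_j$. Their values of $\phi_{a\pi_j}$ add up to $T_{N_a}+\phi_a(N_a)$. Therefore

$$\sum_{l\ge0}P\{N_a=l\}\,e^{\phi_a(l)/\nu}\,Ee^{T_l/\nu}=\prod_{j:\pi_j>0}Ee^{\phi_{a\pi_j}(N_{a\pi_j})/\nu}.\tag{12}$$

The left side is at most $e^{\lambda^*(\nu)/\nu}\sup_{l\ge1}Ee^{T_l/\nu}$. Taking $\pi$ uniform and maximizing over $a$ proves b).

For a), let $n\nu_0/\nu\le l\le n$. The vector $\hat\pi_n$ is the average of the frequency vectors of all subsamples of size $l$. By convexity,

$$Ee^{T_n/\nu}\le Ee^{nT_l/(l\nu)}\le Ee^{T_l/\nu_0}.$$

Use (12) with $a=n$ and with $\nu_0$ in place of $\nu$, keeping only these $l$. Since $\phi_n\ge0$,

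$$P\{n\nu_0/\nu\le N_n\le n\}\,Ee^{T_n/\nu}\le e^{m\lambda^*(\nu_0)/\nu_0}.$$

The probability is positive for each $n$ and tends to $1/2$. It is therefore bounded below by a positive constant depending only on $\nu_0/\nu$. This proves a). ∎

*Proof of Lemma 3:* Put $p=m/n$ and

$$M_l(x)=\sup_{\theta\in[0,1]^m}\prod_{i=1}^l\varphi(x_i-\theta).$$

Let $u$ have mass $1-q$ at $*$ and conditional density $v$ on $\mathbb R^m$. With $I_l=\int(v^lM_l)^{1/2}$ and $I_0=1$,

$$E_ue^{Z_u/2}\le\sum_{l=0}^n\binom nl\{(1-p)(1-q)\}^{(n-l)/2}(pq)^{l/2}I_l\le\max_lI_l.$$

For each coordinate, integrate over the sample mean inside and outside $[0,1]$. This gives

$$\int M_l=\big(1+\sqrt{l/(2\pi)}\big)^m.\tag{13}$$

In particular, $I_1\le(\int M_1)^{1/2}\le(2e)^{m/2}$.

For $l\ge2$, enlarge the parameter set to $\mathbb R^m$ and complete the square:

$$M_l(x)^{1/2}\le\Big(\frac l{4\pi}\Big)^{m/2}\int\prod_i\varphi(x_i-\theta)^{1/2}d\theta.$$

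Hence $I_l\le(l/4\pi)^{m/2}\|\sqrt v*\sqrt\varphi\|_l^l$.

Let $1/r=1/2+1/l$, and let primes denote conjugate exponents. The sharp Young inequality [8] states that on $\mathbb R^m$

$$\|a*b\|_l\le(c_2c_rc_{l'})^m\|a\|_2\|b\|_r,\qquad c_s^2=s^{1/s}/(s')^{1/s'}.$$

Here $c_2=1$, $c_r\le1$, and $c_{l'}^l\le(e/l)^{1/2}$. Also,

$$\|\sqrt\varphi\|_r^l=\big\{\sqrt{2\pi}\,(1+2/l)^{(l+2)/4}\big\}^m\le(2\sqrt{2\pi})^m.$$

Multiplying these bounds gives $I_l\le(2e)^{m/2}$, which proves the first assertion.

By (13), $\mathrm{Sh}(\mathcal F)=E(1+\sqrt{L/(2\pi)})^m$, where $L$ is binomial with parameters $n$ and $m/n$. An integer mean of a binomial law is a median [17], so $P\{L\ge m\}\ge1/2$. The second assertion follows. ∎

## Appendix

*Lemma 4:* Let $f,g,p$ be densities, $0<\alpha\le1/2$, and $0<t<1$.

a) $\rho_\alpha(g,p)\ge1-d^2(g,p)$.

b) If $g$ and $p$ are $\eta$-close, then $\rho_{1/2}(g,p)\ge e^{-\eta^2/8}$ and $d^2(g,p)\le\eta^2/4$.

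c) $\displaystyle\int\{(1-t)f^{1-\alpha}+tp^{1-\alpha}\}^{1/(1-\alpha)}d\mu\le1-\frac{\alpha}{1-\alpha}\,t(1-t)\,d^2(f,p)$.

*Proof of Lemma 4:* By the Cauchy–Schwarz inequality,

$$(1-d^2/2)^2=\rho_{1/2}^2\le\rho_\alpha\rho_{1-\alpha}\le\rho_\alpha.$$

This gives a).

For b), integrate $\sqrt{gp}\ge(g+p)/(2\cosh(\eta/2))$. Then use $\cosh x\le e^{x^2/2}$ and $d^2=2(1-\rho_{1/2})$.

For c), put $Q_s=\{(1-t)f^s+tp^s\}^{1/s}$ and $\vartheta=\alpha/(1-\alpha)\le1$. Since $1/(1-\alpha)=(1-\vartheta)+2\vartheta$, Hölder's inequality gives, pointwise,

$$Q_{1-\alpha}\le Q_1^{1-\vartheta}Q_{1/2}^\vartheta\le(1-\vartheta)Q_1+\vartheta Q_{1/2}=Q_1-\vartheta t(1-t)(\sqrt f-\sqrt p)^2.$$

Integration completes the proof. ∎

*Lemma 5:* The function $\lambda^*$ is finite, continuous, and nonincreasing on $(1,\infty)$, and

$$\lim_{\nu\to\infty}\lambda^*(\nu)=\sup_{a>0}E\phi_a(N_a)<1.$$

*Proof of Lemma 5:* Put $Y_a=\phi_a(N_a)$. The two Chernoff bounds for the Poisson law give $P\{Y_a\ge y\}\le2e^{-y}$ for all $a$. Thus $\sup_a\log Ee^{\alpha Y_a}$ is finite and convex for $0<\alpha<1$, and hence continuous. Monotonicity of $\lambda^*$ follows from Jensen's inequality. For $\nu\ge2$,

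$$EY_a\le\nu\log Ee^{Y_a/\nu}\le EY_a+\frac1{2\nu}E\big(Y_a^2e^{Y_a/2}\big),$$

and the last expectation is bounded uniformly in $a$. This identifies the limit.

By Jensen's inequality,

$$EY_a=aE\log\frac{N_a+1}{a}\le a\log(1+1/a).$$

On any bounded set of $a$, the right side stays below a constant less than one. As $a\to\infty$, the variable $2Y_a$ converges in law to $\chi^2_1$, and the uniform tail bound gives $EY_a\to1/2$. Hence the supremum is less than one. ∎
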